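\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{tw}{Theorem}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Fb}{\overline F}
\newcommand{\Ku}{\overline K}
\newcommand{\Kl}{\underline K}

\title{Oscillation and minimal growth of the number\\ of near-maximum claims in unbounded stationary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $K_n(a)$ count the claims, among the first $n$ terms of a strictly stationary sequence, that lie within a distance $a$ of the largest one. When the running maximum tends to infinity, $K_n(a)/n$ tends to zero. We ask whether a smaller normalization can give a strong law with a positive limit. With no condition on the dependence or on the claim size distribution, we prove that in this case
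$\limsup K_n(a)/c_n\ge 3^{1-\beta}\liminf K_n(a)/c_n$
almost surely whenever $c_n$ is regularly varying with index $\beta\in(0,1]$. For slowly varying $c_n$ the inequality holds with the factor $2$. Neither factor can be improved. From this we determine all regularly varying normalizations for which such a strong law is possible. For hazard rates $h$ that increase to infinity with $h(x+a)=O(h(x))$, we also give an integral test that decides how far dependence can keep $K_n(a)$ below its rate for independent claims. For Weibull claims of shape $\gamma>1$, a permanent reduction by a constant factor is possible exactly when $\gamma>2$.
\end{abstract}

\section{Introduction}\label{sec1}

The claims that come close to the largest one in a portfolio show whether the worst loss so far was isolated or one of many of similar size. Their number was studied by Pakes and Steutel (1997) for samples of fixed size, and by Li and Pakes (2001) in the following insurance model. Claims of sizes $X_1,X_2,\ldots$, with common distribution function $F$, arrive one after another, and $N(t)$ of them are known at time $t$. Fix $a>0$, write $M_n=\max(X_1,\ldots,X_n)$, and put
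\[
K_n=K_n(a)=\#\{1\le i\le n:\ X_i>M_n-a\}-1,\qquad \mathcal K_t=K_{N(t)}.
\]
Thus one maximal claim is left out of the count. If the maximum is attained only once, $K_n$ is the number of claims in the open interval $(M_n-a,M_n)$.

For independent claims much is known. Pakes and Steutel (1997) obtained a geometric limit law for exponential-like tails. Pakes (2000) found limit theorems for thinner tails, and Pakes (2004) discussed criteria for almost sure and complete convergence for long tails. Hashorva (2003) allowed certain forms of dependence. The work closest to ours is that of Dembi\'nska and Buraczy\'nska (2019), who assumed only strict stationarity. They showed that $K_n/n$ converges almost surely under mild continuity conditions, and they identified the limit. This limit vanishes on the event
\[
\Omega_\infty=\{M_n\to\infty\},
\]
which has probability one for ergodic exponential, gamma, Weibull, lognormal or Pareto claims. For all these models their theorem says that $K_n=o(n)$ and leaves the actual growth open.

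The aim of this paper is to find out what stationarity alone implies about this growth. We answer two questions.

The first is whether $n$ can be replaced by a sequence $c_n$ such that $K_n/c_n$ has a positive finite limit on $\Omega_\infty$. We show that for regularly varying $c_n$ of index $\beta$, almost surely on $\Omega_\infty$,
\begin{equation}\label{main}
\limsup_{n\to\infty}\frac{K_n}{c_n}\ \ge\ \Delta_\beta\,\liminf_{n\to\infty}\frac{K_n}{c_n},
\qquad
\Delta_\beta=\begin{cases}2,&\beta=0,\\ 3^{1-\beta},&0<\beta\le1,\end{cases}
\end{equation}
and that $\Delta_\beta$ is the best constant for each index. In particular, no dependence structure and no claim size distribution give a strong law with a normalization such as $\log n$ or $\sqrt n$. The regularly varying normalizations that do occur are exactly those asymptotic to $n\ell_n$, with $\ell_n$ slowly varying and nonincreasing to zero. For an arbitrary normalization we prove the necessary condition $\limsup c_{2n}/c_n=2$.

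The second question is how small $K_n$ can be kept when $F$ is given. Let $b(n)$ be the $(1-1/n)$-quantile of $F$ and let $\kappa(n)=n(1-F(b(n)-a))$. For independent normal claims, or Weibull claims of shape greater than one, $K_n$ has order $\kappa(n)$ in probability. Suppose that the hazard rate $h$ of $F$ increases to infinity and that $h(x+a)=O(h(x))$. We prove that $\limsup K_n/\kappa(n)\ge1$ almost surely for \emph{every} stationary sequence with marginal $F$ if and only if $\int^\infty dx/h(x)=\infty$, and that the constant $1$ is then optimal. This is a special case of an integral test for monotone upper bounds on $K_n$.

The absence of a strong law recalls the theorems of Chow and Robbins (1961) and Aaronson (1977) on sums with infinite mean. There a ratio cannot even stay bounded away from zero and infinity, whereas here it can. In this respect \eqref{main} is closer to the factor $2$ found by de Bruijn and Erd\H os (1949) for spacings on a circle, and to Marstrand's (1964) theorem on densities of non-integer dimension. Restrictions that stationarity alone places on the location of a maximum were found by Samorodnitsky and Shen (2013). None of these results is used below.

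We do not classify the normalizations that are not regularly varying. We also consider only neighborhoods of the maximum, and do not claim \eqref{main} for other order statistics.

Section~\ref{sec2} contains four lemmas. Section~\ref{sec3} treats oscillations and strong laws, and Section~\ref{sec4} gives the integral test. Random numbers of claims and total claim values are considered in Section~\ref{sec5}, and examples in Section~\ref{sec6}.

We use the following notation. The strictly stationary sequence is extended to $\X=(X_i,i\in\Z)$, and $\Fb=1-F$. We call $\X$ unbounded if $\Fb(x)>0$ for all $x$, and we say that it has no ties if $\PP(X_i=X_j)=0$ for $i\ne j$. The word ``ergodic'' includes strict stationarity. Intervals of indices are intervals of integers. For such an interval $I$ we put
\[
M(I)=\max_{i\in I}X_i,\qquad K(I)=\#\{i\in I:X_i>M(I)-a\}-1,
\]
and we shorten $K((s,t])$ to $K(s,t]$, and similarly for other set functions. The $F$-measure of a real interval $J$ is $F(J)$. ``Almost surely'' is abbreviated to a.s. For Karamata's theorem, Potter's bounds and the other standard facts on regular variation, see Bingham et al. (1987, Chapter~1).

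\section{Preliminaries}\label{sec2}

The law of $\X$ is a mixture of ergodic laws. Under an ergodic law, $\Omega_\infty$ has probability one if the sequence is unbounded and zero otherwise. So a statement about paths that holds a.s.\ for all unbounded ergodic sequences holds a.s.\ on $\Omega_\infty$ for all stationary ones. The first lemma is essentially contained in Dembi\'nska and Buraczy\'nska (2019).

\begin{lem}\label{basic}
Almost surely on $\Omega_\infty$, the set $\{i:X_i>u\}$ is unbounded in both directions for every $u$, $K_n=o(n)$, and $\#\{2\le i\le n:M_i>M_{i-1}\}=o(n)$. Almost surely off $\Omega_\infty$, $\liminf K_n/n>0$.
\end{lem}

\begin{proof}
We may assume ergodicity. Then $\{i:X_i>u\}$ has density $\Fb(u)$ in both directions. If $\X$ is unbounded, both counts are at most $\#\{1\le i\le n:X_i>u\}+O(1)$ for every $u$, and we let $u\to\infty$. Otherwise, let $x^*$ be the right endpoint of $F$. Then $K_n+1\ge\#\{1\le i\le n:X_i>x^*-a\}$ and $\Fb(x^*-a)>0$.
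\end{proof}

The next lemma finds claims that dominate long intervals around the origin. Let
\[
d(z)=\min\{|i-z|:\ X_i>X_z\}
\]
be the distance from the index $z$ to the nearest larger claim.

\begin{lem}\label{peaks}
If $\X$ is ergodic and unbounded, then a.s.\ there is a sequence of indices $z$ along which $|z|<d(z)\to\infty$.
\end{lem}

\begin{proof}
Fix $u$. Call $x\in\Z$ covered if $|x-z|<d(z)$ for some $z$ with $X_z>u$. Suppose that $x<x'$ and $M([x,x'])>u$, and let $z$ be a location of this maximum. A nearest larger claim lies outside $[x,x']$. If it lies to the left, then $x$ is covered, and if it lies to the right, then $x'$ is covered.

Hence no claim between two uncovered indices exceeds $u$, and by Lemma~\ref{basic} the set of uncovered indices is finite. A stationary random subset of $\Z$ that is a.s.\ finite is a.s.\ empty. So for every integer $u$ there is $z$ with $X_z>u$ and $|z|<d(z)$. As $u\to\infty$, necessarily $|z|\to\infty$.
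\end{proof}

Now put $\Pi_0=\Z$ and $\Pi_j=\{i:X_i>ja\}$ for $j\ge1$. On $\Omega_\infty$, let $S_j\le0<T_j$ be the consecutive points of $\Pi_j$ around the origin, and let $L_j=T_j-S_j$. The following lemma combines the formula of Kac (1947) with Kraft's inequality. The passage from Kraft's inequality to an almost sure bound is a device from information theory known as Barron's lemma; see Shields (1996).

\begin{lem}\label{kraft}
Let $\X$ be strictly stationary and let $\chi:[1,\infty)\to[1,\infty)$ be nondecreasing.
\begin{description}
\item[(i)] Almost surely on $\Omega_\infty\cap\{K_n+2\le\chi(n)\text{ for all large }n\}$,
\[
L_m\le m^3\prod_{j=1}^m\chi(L_j)\quad\text{for all large }m.
\]
\item[(ii)] The event $\Omega_\infty\cap\{L_m\Fb(ma)\to0\}$ has probability zero.
\end{description}
\end{lem}

\begin{proof}
(i) If $s<t$ are consecutive points of $\Pi_j$, call $[s,t)$ a cell of level $j$. Cells of level $0$ are singletons, and each cell of level $j\ge1$ is a union of cells of level $j-1$. Number these subcells $1,2,\ldots$ from the right. For $x\in\Z$, let $L_j(x)$ be the length of its cell of level $j$, and let $D_j(x)$ be the number of the subcell that contains $x$.

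We have $D_j(0)=\#(\Pi_{j-1}\cap(0,T_j])$. For $j\ge2$, the claims indexed by $\Pi_{j-1}\cap(0,T_j)$ exceed $(j-1)a$, and no claim in $(0,T_j)$ exceeds $ja$. Since $T_j\to\infty$, on the event in (i) we get
\begin{equation}\label{digit}
D_j(0)\le K_{T_j-1}+2\le\chi(L_j)\quad\text{for all large }j.
\end{equation}

For an integer $C\ge1$, let $\chi_j=C\chi$ if $j\le C$ and $\chi_j=\chi$ otherwise. Put
\[
V_m(x)=\prod_{j=1}^m\frac{\mathbf 1\{D_j(x)\le\chi_j(L_j(x))\}}{\chi_j(L_j(x))}.
\]
The sum of $V_m$ over a cell of level $m$ is at most $1$. This follows by induction, because at most $\chi_m(L)$ subcells of a cell of length $L$ contribute. Splitting according to the value of $S_m$ and using stationarity, we obtain
\[
\E[L_mV_m(0);\Omega_\infty]
=\E\Big[T_m\sum_{x=0}^{T_m-1}V_m(x);\ 0\in\Pi_m,\ \Omega_\infty\Big]
\le\E[T_m;\ 0\in\Pi_m,\ \Omega_\infty].
\]
By the same splitting, the right side equals $\PP(\Omega_\infty)$. Markov's inequality and the Borel--Cantelli lemma now give $L_mV_m(0)\le m^2$ for all large $m$, a.s.\ on $\Omega_\infty$ and for every $C$. By \eqref{digit}, for some $C$ all the indicators in all the $V_m(0)$ equal one. Then $L_m\le m^2C^C\prod_{j\le m}\chi(L_j)$ for large $m$, which proves (i).

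(ii) We may assume that $\X$ is unbounded. If $L_m\Fb(ma)\le\varepsilon$, then one of the first $\lfloor\varepsilon/\Fb(ma)\rfloor$ claims exceeds $ma$. This has probability at most $\varepsilon$. Apply Fatou's lemma and let $\varepsilon\to0$.
\end{proof}

Our extremal examples prescribe the claims only on a sparse set of indices. The last lemma fills in the other claims so that the marginal is exactly $F$ and the near-maxima are not affected. It does so by collecting large values in long runs, a familiar device in examples of extremal clustering; see, for instance, Borovkov and Novak (2010).

\begin{lem}\label{fill}
Let $F$ be continuous, and let $(\xi_i)$ be an ergodic sequence of labels in $\mathcal A\cup\{*\}$, where $\mathcal A$ is countable. Let $J_\alpha$, $\alpha\in\mathcal A$, be disjoint open intervals of positive $F$-measure such that
\[
F(J_\alpha)\ge2\PP(\xi_0=\alpha),\qquad \sup\{\inf J_\alpha:\PP(\xi_0=\alpha)>0\}=\infty.
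\]
Then, on an enlarged probability space, there is an ergodic sequence $\X$ with marginal $F$ and no ties that has the following two properties a.s. If $\xi_i\ne*$, then $X_i\in J_{\xi_i}$. For all large $n$, every $i\in(0,n]$ with $\xi_i=*$ satisfies $X_i\le M_n-a$.
\end{lem}

\begin{proof}
Let $F_\alpha$ be $F$ conditioned on $J_\alpha$. As measures, $\sum_\alpha\PP(\xi_0=\alpha)F_\alpha\le F/2$. Hence
\[
F=\sum_\alpha\PP(\xi_0=\alpha)F_\alpha+\PP(\xi_0=*)H
\]
for a continuous distribution function $H$. By ergodicity we can choose $n_1<n_2<\cdots$ so that, with probability at least $1-2^{-l}$, some index in $(0,n_l]$ has a label whose interval lies above $H^{-1}(1-2^{-l-1})+a$.

Let $(Q_i)$ be the stationary Markov chain on $\{1,2,\ldots\}$ that moves from $l$ to $l+1$ with probability $1/(4n_l)$, moves from $l+1$ to $l$ with probability $1/(2n_l)$, and otherwise stays where it is. Its stationary law is $\PP(Q_0=l)=2^{-l}$. It is irreducible and aperiodic, hence mixing, and
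\[
\PP\Big(\max_{1\le i\le n_l}Q_i>l\Big)\le2^{-l}+n_l\frac{2^{-l}}{4n_l}\le2^{1-l}.
\]
Let $(U_i)$ be independent and uniform on $(0,1)$, with $(\xi_i)$, $(Q_i)$, $(U_i)$ mutually independent. Define
\[
X_i=F_\alpha^{-1}(U_i)\ \text{ if }\xi_i=\alpha,\qquad
X_i=H^{-1}\big(1-2^{-Q_i}(1+U_i)\big)\ \text{ if }\xi_i=*.
\]
Since $2^{-Q_i}(1+U_i)$ is uniform on $(0,1)$, the marginal is $F$. The sequence is ergodic, because the product of an ergodic system and a mixing one is ergodic. It has no ties, because given $(\xi_i)$ and $(Q_i)$ its terms are independent with continuous laws.

By the Borel--Cantelli lemma, a.s.\ for all large $l$ and $n_l<n\le n_{l+1}$, the claims in $(0,n]$ with label $*$ are at most $H^{-1}(1-2^{-l-1})$, and this number is at most $M_n-a$.
\end{proof}

\section{Oscillations and strong laws for deterministic sample size}\label{sec3}

For a sequence of positive numbers $c_n$, write
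\[
\Kl=\liminf_{n\to\infty}K_n/c_n,\qquad \Ku=\limsup_{n\to\infty}K_n/c_n .
\]
We first assume that
\begin{equation}\label{prv}
c_m/c_n\to1\quad\text{whenever }n\to\infty\text{ and }m/n\to1 .
\end{equation}
Every regularly varying sequence satisfies \eqref{prv}. Under \eqref{prv}, the number $\rho=\limsup c_{2n}/c_n$ is positive and finite.

\begin{tw}\label{osc}
Let $\X$ be strictly stationary. The following inequalities hold a.s.\ on $\Omega_\infty$.
\begin{description}
\item[(i)] If \eqref{prv} holds, then $\Ku\ge(2/\rho)\Kl$. In particular, $\Ku\ge2\Kl$ if $c_n$ is slowly varying.
\item[(ii)] If $c_n$ is regularly varying with index $\beta\in(0,1]$, then $\Ku\ge3^{1-\beta}\Kl$.
\end{description}
\end{tw}

\begin{proof}
We may assume that $\X$ is ergodic and unbounded. We have $K(0,n]=K(1,n]$ for large $n$, and $c_{n+1}/c_n\to1$. So $\Kl$ and $\Ku$ are shift invariant, and therefore a.s.\ constant. Only the case $0<\Kl\le\Ku<\infty$ needs a proof.

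Fix $0<A<\Kl$ and $B>\Ku$. For a large enough $n_0$, the stationary random set
\[
G=\{x\in\Z:\ Ac_n\le K(x,x+n]\le Bc_n\text{ for all }n\ge n_0\}
\]
contains $0$ with positive probability. By the ergodic theorem, a.s.
\begin{equation}\label{dense}
\text{the longest interval in $[-R,R]$ that misses $G$ has length $o(R)$.}
\end{equation}
Let $z$ run through the sequence of Lemma~\ref{peaks} and write $d=d(z)$. All $o$-terms refer to this sequence. Put
\[
\mu(I)=\#\{i\in I:X_i>X_z-a\},
\]
and read $c_x$ as $c_{\lfloor x\rfloor}$. We need two deterministic inequalities. First,
\begin{equation}\label{left}
\mu(x,v-1]\ge K(x,v]\qquad\text{if }M(x,v]=X_v\ge X_z .
\end{equation}
Second,
\begin{equation}\label{right}
\mu(s,t]\ge K(x,t]-K(x,s]\qquad\text{if }x<v\le s<t\text{ and }X_v\ge X_z\ge M(v,t].
\end{equation}
Indeed, in \eqref{right} the intervals $(x,s]$ and $(x,t]$ have the same maximum, and it is at least $X_z$.

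(i) Let $w$ be the first index after $z$ with $X_w>X_z$, and let $e=w-z$. Then $e\ge d>|z|$. By \eqref{dense} we can choose $x_0,x_1\in G$ with
\[
x_0<z,\qquad x_0=z-o(d),\qquad x_1=z+e/2+o(e).
\]
Both $(x_0,x_1]$ and $(x_0,w-1]$ have maximum $X_z$. By \eqref{left},
\[
K(x_0,w-1]=K(x_0,x_1]+\mu(x_1,w-1]\ge K(x_0,x_1]+K(x_1,w].
\]
Hence $Bc_e\ge(2A-o(1))c_{e/2}$ by \eqref{prv}, and so $\rho B\ge2A$.

(ii) Let $w\in\{z-d,z+d\}$ satisfy $X_w>X_z$. Recall that $X_i\le X_z$ for $|i-z|<d$. We find a window of length about $3d/2$ with maximum $X_z$, each third of which has $\mu$-measure at least $(A-o(1))c_{d/2}$.

Let $v\in\{z,w\}$ with $v\ge z$, and let $x\in G$ with $x=v-d/2+o(d)$. Then \eqref{left} gives
\begin{equation}\label{left2}
\mu(x,v-1]\ge(A-o(1))c_{d/2}.
\end{equation}
Next let $v\in\{z,w\}$ with $v\le z$, and let $s\ge v$, $s=v+o(d)$, $t=v+d/2+o(d)$. Choose $x\in G$ with $x\le v-n_0$ and $x=v-o(d)$. Then \eqref{right} gives
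\begin{equation}\label{right2}
\mu(s,t]\ge Ac_{t-x}-Bc_{s-x}=(A-o(1))c_{d/2}.
\end{equation}
Here we used $\beta>0$, which makes $c_{s-x}=o(c_d)$.

If $w=z-d$, choose $x_0,x_1\in G$ with $x_0\ge w$, $x_0=w+o(d)$ and $x_1=z-d/2+o(d)$. With $t=z+\lfloor d/2\rfloor$,
\[
K(x_0,t]=\mu(x_0,x_1]+\mu(x_1,z-1]+\mu(z,t].
\]
If $w=z+d$, choose $x_0,x_1\in G$ with $x_0=z-d/2+o(d)$ and $x_1=z+d/2+o(d)$. With $t=w-1$,
\[
K(x_0,t]=\mu(x_0,z-1]+\mu(z,x_1]+\mu(x_1,w-1].
\]
In both cases $t-x_0\sim3d/2$, and \eqref{left2} or \eqref{right2} applies to each of the three terms. Therefore $Bc_{3d/2}\ge(3A-o(1))c_{d/2}$, which yields $3^\beta B\ge3A$.

In both parts it remains to let $A\uparrow\Kl$ and $B\downarrow\Ku$.
\end{proof}

With $c_n=1$, part (i) shows that on $\Omega_\infty$ the only possible limits of $K_n$ itself are $0$ and $\infty$. The factor $2$ is attained in Subsection~\ref{two}. We now show that $3^{1-\beta}$ is attained for any marginal in the following class, which contains the normal, gamma, Weibull, lognormal and Pareto laws.

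\begin{cond}\label{condD}
$F$ is continuous, and on some right half-line it has a density bounded below by $\exp(-x^C)$, for some $C>0$.
\end{cond}

\begin{tw}\label{attain}
Let $F$ satisfy Condition~\ref{condD}, and let $c_n$ be regularly varying with index $\beta\in(0,1]$. If $\beta=1$, assume also that $c_n/n$ is asymptotic to a nonincreasing sequence with limit zero. Then there is an ergodic sequence with marginal $F$ and no ties for which $\Kl=1$ and $\Ku=3^{1-\beta}$ a.s.
\end{tw}

\begin{proof}
We use two kinds of claims. \emph{Leaders} form nested descending staircases and provide the maxima. \emph{Satellites} lie just less than $a$ below the leaders and provide almost all of the count.

\emph{Step 1: scales.} By the assumptions on $c_n$, there is a positive, continuous, nonincreasing function $\varphi$ on $[0,\infty)$ with limit zero and $\varphi(n)\sim\beta c_n/n$. The function $c(x)=\int_0^x\varphi$ is concave and satisfies $c(x)\ge x\varphi(x)$. By Karamata's theorem, $c(n)\sim c_n$. Potter's bound gives $\varphi(x)\le2(y/x)^{1-\beta/2}\varphi(y)$ for large $x\le y$.

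Let $\nu=C+2$, and let $p_r$ be the least power of two with $\varphi(p_r)\le\exp(-r^\nu)$. For large $r$ we have $\varphi(p_r)\ge\frac14\exp(-r^\nu)$, and consequently
\begin{equation}\label{scales}
\frac{\varphi(p_r)}{\varphi(p_{r+1})}\ge e^r,\qquad
\frac{p_{r+1}}{p_r}\ge e^r,\qquad
\varphi(p_r/r^3)\le2r^3\varphi(p_r).
\end{equation}
Potter's bound also gives $(1-\beta/2)\log p_{r-1}\ge(r-1)^\nu-O(1)$. Hence
\begin{equation}\label{few}
p_{r-1}\varphi(p_{r+1})\to\infty .
\end{equation}
From now on $r\ge r_0$, where $r_0$ is sufficiently large.

\emph{Step 2: labels.} Let $\omega$ be a Haar distributed $2$-adic integer, and let $\Gamma_r=\{i\in\Z:p_r\text{ divides }i+\omega\}$. An index $i\in\Gamma_r\setminus\Gamma_{r+1}$ is a leader of class $(r,k)$ if the next point of $\Gamma_{r+1}$ is $i+kp_r$. Here $1\le k<p_{r+1}/p_r$, and we call $r$ the stage of the class. Order the classes lexicographically and write $\alpha^+$ for the successor of $\alpha$. Let $\Gamma(\alpha)$ be the set of leaders of class at least $\alpha$. For $\alpha$ of stage $r$, put
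\[
q_\alpha(i)=\varphi\big(\max\{\operatorname{dist}(i,\Gamma(\alpha)),\ p_r/r^3\}\big).
\]
This is nonincreasing in $\alpha$.

Let $m_r$ be the power of two in $[r^2,2r^2)$. Put $\sigma_r(i)=2m_r$ if the least nonnegative residue of $i+\omega$ modulo $m_rp_{r-1}$ is odd and smaller than $p_{r-1}$, and put $\sigma_r(i)=0$ otherwise. The function $\sigma_r$ has period $m_rp_{r-1}$ and mean one, and it vanishes at all leaders. Given $\omega$, independently for different $i$, make $i$ a satellite of class $\alpha=(r,k)$ with probability
\[
\sigma_r(i)\big(q_\alpha(i)-q_{\alpha^+}(i)\big).
\]
By \eqref{scales}, the sum of these numbers over the classes of stage $r$ is at most $8r^5\exp(-r^\nu)$, so their total is less than one. All remaining indices get the label $*$. The label sequence is ergodic, being a factor of the product of the $2$-adic odometer and an i.i.d.\ sequence.

\emph{Step 3: claim sizes.} Let $y_r=0.6\,ar$. Inside $(y_r,y_r+0.1a)$ choose nonempty disjoint open intervals in the order
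\[
J_{(r,1)}<J'_{(r,1)}<J_{(r,2)}<J'_{(r,2)}<\cdots .
\]
Assign $J_\alpha$ to the leaders of class $\alpha$ and $J'_\alpha-a$ to the satellites of class $\alpha$. All the assigned intervals are disjoint.

The labels of stage $r$ have total probability $O(r^5\exp(-r^\nu))$, because $1/p_r=o(\varphi(p_r))$ by \eqref{few}. The density of $F$ on $[y_r-a,y_r+a]$ is at least $\exp(-(y_r+a)^C)$. Since $\nu>C$, the intervals can be chosen so that the $F$-measure of each assigned interval is at least twice the probability of its label. Let $\X$ be given by Lemma~\ref{fill}.

\emph{Step 4: the claims that are counted.} Let $\tau_r\le p_r$ be the first positive point of $\Gamma_r$. By the Borel--Cantelli lemma, a.s.\ for all large $r$,
\begin{equation}\label{typical}
\tau_r\ge p_r/r^2\quad\text{and}\quad\sigma_r=0\text{ on }(0,p_{r-1}].
\end{equation}
Let $n$ be large, and let $r$ be determined by $\tau_r\le n<\tau_{r+1}$. The highest leader in $(0,n]$ is $z=\tau_r$. Call its class $\alpha$. By \eqref{typical}, $(0,n]$ contains no satellite of stage $r+2$ or higher. Satellites of lower stages are below $y_r$. Hence $M_n=X_z\in J_\alpha$.

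It follows that a satellite in $(0,n]$ is counted in $K_n$ exactly when its class is at least $\alpha$. Only leaders of stages $r-1$ and $r$ can be counted. There are at most $n/p_{r-1}+1$ of them, and this is $o(c(n))$ by \eqref{few}, since $c(n)\ge n\varphi(p_{r+1})$.

Write $q'=q_{(r+1,1)}$ and $q''=q_{(r+2,1)}$. Given $\omega$, the number of satellites of class at least $\alpha$ in $(0,n]$ is a sum of independent indicators with mean
\[
E_n=\sum_{i=1}^n\Big[\sigma_r(i)\big(q_\alpha(i)-q'(i)\big)+\sigma_{r+1}(i)\big(q'(i)-q''(i)\big)\Big].
\]

\emph{Step 5: the mean.} The indices $z-p_r\le0$, $z$ and $\tau_{r+1}>n$ are consecutive points of $\Gamma(\alpha)$. So each of $q_\alpha,q',q''$ has at most four intervals of monotonicity on $(0,n]$. The sum of $\sigma_r-1$ over any interval is at most $m_rp_{r-1}$ in absolute value. By summation by parts and \eqref{scales}, replacing $\sigma_r$ and $\sigma_{r+1}$ by $1$ changes $E_n$ by
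\[
O\big(r^5p_{r-1}\varphi(p_r)+r^5p_r\varphi(p_{r+1})\big)=O\big(r^5e^{-r}p_r\varphi(p_r)\big).
\]
This is $o(c(n))$, because $c(n)\ge c(p_r/r^2)\ge p_r\varphi(p_r)/r^2$. Moreover, $\sum_{i\le n}q''(i)=o(n\varphi(p_{r+1}))=o(c(n))$. Thus $E_n=\sum_{i\le n}q_\alpha(i)+o(c(n))$.

Replacing this sum by an integral costs $O(1)$. Removing the truncation at $p_r/r^3$ costs at most $4c(p_r/r^3)\le4c(n/r)=o(c(n))$. Therefore
\[
E_n=I_n+o(c(n)),\qquad I_n=\int_0^n\varphi\big(\operatorname{dist}(x,\{z-p_r,z,\tau_{r+1}\})\big)\,dx .
\]

The distance is at most $|x-z|$, so $I_n\ge c(z)+c(n-z)\ge c(n)$. For an upper bound, cut $[0,n]$ at $z-p_r/2$, $z$ and $(z+\tau_{r+1})/2$. This gives pieces of lengths $e_1,\ldots,e_4\ge0$, on each of which the distance has constant slope $\pm1$. Hence $I_n\le\sum_lc(e_l)$. If $e_4>0$, then $n\ge\tau_{r+1}/2$, and \eqref{scales} and \eqref{typical} give $e_1+e_2\le p_r=o(n)$. So in every case we can drop one piece at a cost of $o(c(n))$. By concavity,
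\[
I_n\le3c(n/3)+o(c(n))=(3^{1-\beta}+o(1))\,c(n).
\]

Since $c(n)\ge n^{\beta/2}$ for large $n$, Chernoff's inequality and the Borel--Cantelli lemma, applied conditionally on $\omega$, give $K_n=E_n+o(c(n))$ a.s. We conclude that $1\le\Kl\le\Ku\le3^{1-\beta}$. By Theorem~\ref{osc}(ii), $\Kl=1$ and $\Ku=3^{1-\beta}$.
\end{proof}

We say that $\X$ \emph{obeys a strong law with normalization} $c_n$ if, with positive probability, $M_n\to\infty$ and $K_n/c_n$ converges to a limit in $(0,\infty)$. The limit may be random.

\begin{tw}\label{slln}
\begin{description}
\item[(i)] Let $c_n$ be any positive sequence. If some strictly stationary sequence obeys a strong law with normalization $c_n$, then $c_n\to\infty$, $c_n/n\to0$, \eqref{prv} holds, and $\limsup c_{2n}/c_n=2$.
\item[(ii)] A regularly varying sequence $c_n$ is such a normalization if and only if $c_n\sim n\ell_n$, where $\ell_n$ is slowly varying and nonincreasing with limit zero. In that case, for every $F$ satisfying Condition~\ref{condD}, there is an ergodic sequence with marginal $F$ and no ties such that $K_n/c_n\to1$ a.s.
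\end{description}
\end{tw}

\begin{proof}
(i) Passing to an ergodic component, we may assume that $\X$ is ergodic and unbounded, and that the event $D$ on which $K_n/c_n$ has a limit in $(0,\infty)$ has positive probability. Lemma~\ref{basic} gives $c_n/n\to0$.

By recurrence, for some $k\ge1$ the event $D$ and its shift by $k$ occur together with positive probability. Since $K(k,k+n]=K(0,k+n]$ for large $n$, the ratio $c_{n+k}/c_n$ converges. On $D$ we have $1\le K_n\le n$ for large $n$, so $c_n$ neither grows nor decays exponentially. Hence
\begin{equation}\label{lag}
c_{n+k}/c_n\to1 .
\end{equation}

Suppose that $\liminf c_n<\infty$. On $D$, the integers $K_n$ are bounded along a subsequence, and they satisfy $K_{n+1}\le K_n+1$ and $K_{n+k}/K_n\to1$. So they are eventually periodic with period $k$. By Lemma~\ref{basic} there are arbitrarily long stretches on which $M_n$ is constant, and on these $K_n$ is nondecreasing. Hence $K_n$ is eventually a positive constant. This contradicts Theorem~\ref{osc}(i) for the constant normalization. Therefore $c_n\to\infty$.

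Now $K_{n+1}\le K_n+1$ gives $\limsup c_{n+1}/c_n\le1$, and with \eqref{lag} this gives $c_{n+1}/c_n\to1$. So $D$ and the limit are shift invariant. After multiplying $c_n$ by a constant, we have $K_n/c_n\to1$ a.s. By stationarity, $K(I)/c_{|I|}\to1$ in probability as $|I|\to\infty$, uniformly in the position of $I$.

If $m\le n\le2m$, then $(0,m]$ or $(n-m,n]$ contains a location of $M_n$. Thus $K_n\ge\min(K(0,m],K(n-m,n])$, and
\begin{equation}\label{mono}
c_m\le(1+o(1))c_n\quad\text{uniformly for }n/2\le m\le n .
\end{equation}

Next let $1\le s\le n/2$, and put $I_1=(0,s]$, $I_2=(s,n]$, $I_3=(n,n+s]$. If $M(I_2)\ge M(I_1)$, then
\[
K(I_1\cup I_2\cup I_3)-K(I_2\cup I_3)\le K(I_1\cup I_2)-K(I_2),
\]
because both sides count claims in $I_1$, and the threshold on the left is at least that on the right. By symmetry the same inequality holds if $M(I_2)\ge M(I_3)$. The remaining event $\{M(I_2)<\min(M(I_1),M(I_3))\}$ is disjoint from its shift by $s$, since on the shifted event
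\[
M(I_3)\le M(2s,n+s]<M(s,2s]\le M(I_2).
\]
So the inequality holds with probability at least $1/2$, and therefore
\begin{equation}\label{conc}
c_{n+s}+c_{n-s}\le(2+o(1))c_n\quad\text{uniformly for }1\le s\le n/2 .
\end{equation}

Fix $l\ge1$ and let $s\le n/(2l)$. Applying \eqref{conc} at $n,n-s,\ldots,n-(l-1)s$ and using \eqref{mono}, we get
\[
c_{n+s}-c_n\le c_{n-is}-c_{n-(i+1)s}+o(c_n),\qquad 0\le i<l.
\]
Summing over $i$ gives $c_{n+s}\le(1+1/l+o(1))c_n$. Together with \eqref{mono}, this proves \eqref{prv}. Theorem~\ref{osc}(i) now yields $\rho\ge2$. The inequality $K_{2n}\le K(0,n]+K(n,2n]+1$ yields $\rho\le2$.

(ii) Sufficiency and the last assertion follow from Theorem~\ref{attain} with $\beta=1$. For necessity, we keep the reductions made above. By (i), $u_n=c_n/n$ is slowly varying and tends to zero. Let $\ell_n=\max_{k\ge n}u_k$, and let $N\ge n$ satisfy $\ell_n=u_N$. It suffices to show that $\ell_n\sim u_n$.

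Fix a small $\varepsilon>0$ and let $n$ be large. If $N\le n/\varepsilon$, then $u_N\le(1+\varepsilon)u_n$ by slow variation. Suppose that $N>n/\varepsilon$. Call $x$ good if
\[
|(K(x,x+k]+1)/c_k-1|\le\varepsilon\quad\text{for all }k\ge n.
\]
This has probability at least $1-\varepsilon^2$. Let $q=\lfloor N/n\rfloor$. By Markov's inequality, with positive probability $0$ is good and at most $\varepsilon q$ of the points $0,n,\ldots,(q-1)n$ are not good.

On this event, cut $(0,N]$ at the good ones among these points. Every piece starts at a good point and has length at least $n$. The pieces longer than $n$ have total length at most $2\varepsilon qn+2n\le4\varepsilon N$. Since $K(\cdot)+1$ is subadditive over adjacent intervals,
\[
(1-\varepsilon)Nu_N\le(1+\varepsilon)(Nu_n+4\varepsilon Nu_N).
\]
As $\varepsilon$ is arbitrary, $\ell_n\sim u_n$.
\end{proof}

\section{The slowest growth for deterministic sample size}\label{sec4}

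We now fix a thin-tailed claim size distribution and ask which upper bounds on $K_n$ can hold for all large $n$.

\begin{cond}\label{condH}
$F$ is continuous. On some right half-line, $\Lambda=-\log\Fb$ is finite and is an indefinite integral of a nondecreasing function $h$, with $h(x)\to\infty$ and $h(x+a)=O(h(x))$.
\end{cond}

For large real $y$ put
\[
b(y)=\Lambda^{-1}(\log y),\qquad
\kappa(y)=y\Fb(b(y)-a)=\exp\int_{b(y)-a}^{b(y)}h(x)\,dx .
\]
The function $\kappa$ is nondecreasing and tends to infinity, while $\kappa(y)/y$ decreases to zero.

\begin{tw}\label{test}
Let $F$ satisfy Condition~\ref{condH}. Let $g$ be a positive nondecreasing function on a right half-line, and assume that $\psi(y)=\kappa(y)e^{-g(b(y))}$ is nondecreasing for large $y$.
\begin{description}
\item[(i)] If $\int^\infty g(x)/h(x)\,dx=\infty$, then for every strictly stationary sequence with marginal $F$, a.s.\ $K_n>\psi(n)$ infinitely often.
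\item[(ii)] If $\int^\infty g(x)/h(x)\,dx<\infty$, then there is an ergodic sequence with marginal $F$ and no ties such that a.s.\ $K_n\le\psi(n)$ for all large $n$.
\item[(iii)] For every $\theta>1$ there is an ergodic sequence with marginal $F$ and no ties such that a.s.\ $K_n\le\theta\kappa(n)$ for all large $n$.
\end{description}
\end{tw}

For (ii) and (iii) we use a version of the classical ruler sequence.

\begin{lem}\label{ruler}
Let $F$ be continuous, and let $p_1,p_2,\ldots$ be positive integers with $p_{j+1}/p_j\in\{2,3,\ldots\}$. Let the intervals $J_j=(v_j,v_j')$ satisfy $v_{j+1}\ge v_j'+a$ and $F(J_j)\ge2/p_j$. Then there is an ergodic sequence with marginal $F$ and no ties such that, a.s.\ for all large $n$,
\[
K_n\le\min\big(n/p_j,\ p_{j+1}/p_j-2\big)
\]
for some $j=j(n)\to\infty$ with $n<p_{j+1}$. In particular, if $\phi(y)/y$ is eventually nonincreasing and $p_{j+1}/p_j\le\phi(p_{j+1})$ for large $j$, then a.s.\ $K_n\le\phi(n)$ for all large $n$.
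\end{lem}

\begin{proof}
Let $\omega$ be Haar distributed on the inverse limit of the groups $\Z/p_j\Z$. Label $i$ by the largest $j$ such that $p_j$ divides $i+\omega$, and by $*$ if there is no such $j$. The labels form an ergodic sequence, and Lemma~\ref{fill} applies.

Let $j$ be the largest label in $(0,n]$. Then $n<p_{j+1}$, and for large $n$ only claims with label $j$ exceed $M_n-a$. There are at most $n/p_j+1$ of these, and also at most $p_{j+1}/p_j-1$. For the last assertion, note that $n/p_j\le n\phi(p_{j+1})/p_{j+1}\le\phi(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{test}]
(i) Off $\Omega_\infty$ the assertion follows from Lemma~\ref{basic}, because $\psi(n)=o(n)$. Let $\chi=\sqrt{\kappa\psi}$ for large arguments, and extend it to a nondecreasing function with values in $[1,\infty)$. Since $\chi\to\infty$ and $\psi/\chi$ is bounded above by a constant less than one, $\psi+2\le\chi$ eventually.

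Consider the event that $M_n\to\infty$ and $K_n\le\psi(n)$ for all large $n$. By Lemma~\ref{kraft}(i), a.s.\ on this event,
\[
L_m\le y_m:=m^3\prod_{j\le m}\chi(L_j)\quad\text{for large }m.
\]
Hence $y_m/y_{m-1}\le(1+o(1))\chi(y_m)$. Put $z_m=b(y_m)$, which increases to infinity. Taking logarithms, we obtain
\[
\Lambda(z_m-a)+g(z_m)/2\le\Lambda(z_{m-1})+o(1).
\]
So for large $m$ we have $z_m<z_{m-1}+a$ and $(z_{m-1}+a-z_m)h(z_{m-1})\ge g(z_m)/3$. By the monotonicity of $g$ and $h$,
\[
z_m-z_{m-1}\le a-\frac{g(z_m)}{3h(z_{m-1})}\le a-\frac1{3a}\int_{z_{m-1}}^{z_m}\frac{g(x)}{h(x)}\,dx .
\]
Summing over $m$ gives $z_m-ma\to-\infty$. Thus
\[
L_m\Fb(ma)\le\exp\big(\Lambda(z_m)-\Lambda(ma)\big)\to0.
\]
By Lemma~\ref{kraft}(ii), the event has probability zero.

(ii) Put $x_j=x_0+ja$ and
\[
\delta_j=\frac{g(x_{j+1}+4)+1}{h(x_j)},\qquad j\ge1.
\]
By Condition~\ref{condH}, $\delta_j$ is at most a constant times the integral of $g/h$ over $[x_{j+1}+4,x_{j+2}+4]$. Take $x_0$ so large that $\sum_j\delta_j<\min(1,a/2)$ and $h(x_0)\min(1,a/2)\ge2$.

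Choose an integer $p_1$ with $b(p_1)\in[x_1+3,x_1+4]$. Given $p_j$, write $z_j=b(p_j)$, put
\[
p_j^*=\exp\Lambda(z_j+a-\delta_j),
\]
and let $p_{j+1}$ be the least multiple of $p_j$ that is at least $p_j^*$. As long as $z_j\ge x_j$, we have $2p_j\le p_j^*\le p_{j+1}\le2p_j^*$, and so
\[
z_j+a-\delta_j\le z_{j+1}\le z_j+a-\delta_j+\frac{\log2}{h(x_j)}\le z_j+a.
\]
By induction, $z_j\in[x_j+2,x_j+4]$ for all $j$. Consequently
\[
\log\frac{\psi(p_j^*)}{p_j^*}=-\Lambda(z_j-\delta_j)-g(z_j+a-\delta_j)
\ge-\log p_j+\delta_jh(x_j)-g(x_{j+1}+4)=1-\log p_j .
\]
It follows that $p_{j+1}/p_j\le2p_j^*/p_j\le\psi(p_j^*)\le\psi(p_{j+1})$.

Finally let $v_1=x_1$, $v_j'=v_j+1/h(x_j)$ and $v_{j+1}=v_j'+a$. Then $x_j\le v_j\le x_j+1$, and
\[
F\big((v_j,v_j')\big)\ge(1-e^{-1})\Fb(x_j+1)\ge(1-e^{-1})e^{h(x_j)}/p_j\ge2/p_j .
\]
Lemma~\ref{ruler} with $\phi=\psi$ proves (ii).

(iii) Fix $\eta\in(1,\theta)$ and let $C=2\eta/(\eta-1)$. Starting from a large $v_1$, define $v_j'$ and $v_{j+1}$ by $\Fb(v_j')=\Fb(v_j)/\eta$ and $v_{j+1}=v_j'+a$. Choose an integer $p_1\ge C/\Fb(v_1)$. Let $p_{j+1}$ be the least multiple of $p_j$ that is at least
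\[
p_j^*=\exp\Lambda\big(b(\eta p_j)+a\big).
\]

Suppose that $p_j\Fb(v_j)\ge C$. This means that $\Lambda(b(\eta p_j))-\Lambda(v_j')\ge\log C$. Since $\Lambda$ is convex, adding $a$ to both arguments does not decrease the difference. So $p_{j+1}\Fb(v_{j+1})\ge C$. By induction,
\[
F\big((v_j,v_j')\big)=(1-1/\eta)\Fb(v_j)\ge2/p_j\quad\text{for all }j.
\]
Moreover $p_j^*/p_j=\eta\kappa(p_j^*)>1$, so $p_{j+1}/p_j\ge2$. For large $j$ we also get $p_{j+1}/p_j\le\eta\kappa(p_j^*)+1\le\theta\kappa(p_{j+1})$. Lemma~\ref{ruler} with $\phi=\theta\kappa$ completes the proof.
\end{proof}

Taking $g$ constant gives the following dichotomy.

\begin{co}\label{dich}
Let $F$ satisfy Condition~\ref{condH}. If $\int^\infty dx/h(x)=\infty$, then every strictly stationary sequence with marginal $F$ satisfies
\[
\limsup_{n\to\infty}K_n/\kappa(n)\ge1\quad a.s.,
\]
and $1$ cannot be replaced by a larger number. If the integral converges, then for every $\varepsilon>0$ some ergodic sequence with marginal $F$ and no ties satisfies $\limsup K_n/\kappa(n)\le\varepsilon$ a.s.
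\end{co}

\section{Extensions to random sample sizes}\label{sec5}

We return to the insurance model. Let $\mathcal S_t$ be the total value of the $\mathcal K_t$ near-maximum claims at time $t$. The arrival process may depend on the claim sizes in any way.

\begin{cond}\label{condN}
The process $N(t)$ is nonnegative, integer-valued and nondecreasing, and its jumps have size one. For some positive function $u(t)\to\infty$ and some random variable $Z$ with values in $(0,\infty)$, we have $N(t)/u(t)\to Z$ a.s.
\end{cond}

This holds with $u(t)=t$ for mixed Poisson processes with positive intensity, and for renewal processes whose interarrival times are positive with finite mean.

\begin{tw}\label{random}
Let $\X$ be strictly stationary and let Condition~\ref{condN} hold.
\begin{description}
\item[(i)] Let $c$ be a regularly varying function of index $\beta\in[0,1)$, and let $\Delta_\beta$ be as in \eqref{main}. Then a.s.\ on $\Omega_\infty$,
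\[
\limsup_{t\to\infty}\frac{\mathcal K_t}{c(u(t))}\ge\Delta_\beta\liminf_{t\to\infty}\frac{\mathcal K_t}{c(u(t))}.
\]
In particular, this ratio has no limit in $(0,\infty)$. The same is true with $\mathcal S_t/M_{N(t)}$ in place of $\mathcal K_t$.
\item[(ii)] Under the assumptions of Theorem~\ref{test}(i), a.s.\ $\mathcal K_t>\psi(N(t))$ for arbitrarily large $t$.
\end{description}
\end{tw}

\begin{proof}
The process $N(t)$ takes every sufficiently large integer value. This gives (ii). It also shows that $\mathcal K_t/c(N(t))$ has the same upper and lower limits as $K_n/c(n)$. By regular variation, $c(N(t))/c(u(t))\to Z^\beta$, so the inequality in (i) follows from Theorem~\ref{osc}. For the total value, use
\[
(M_{N(t)}-a)\mathcal K_t\le\mathcal S_t\le M_{N(t)}\mathcal K_t,
\]
as in Li and Pakes (2001), together with $M_{N(t)}\to\infty$.
\end{proof}

\section{Examples}\label{sec6}

\subsection{Normal and Weibull marginals}

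For the standard normal law, $h$ is increasing with $h(x)\sim x$, and $\kappa(n)\sim\exp(a\sqrt{2\log n}-a^2/2)$. By Corollary~\ref{dich}, every strictly stationary sequence with standard normal marginal, jointly Gaussian or not, satisfies
\[
\limsup_{n\to\infty}K_n(a)\,e^{-a\sqrt{2\log n}}\ge e^{-a^2/2}\quad a.s.
\]
The constant is optimal. Since $\kappa$ is slowly varying, Theorem~\ref{osc} and Lemma~\ref{basic} show that a.s.\ this ratio has no limit in $(0,\infty)$.

Let $\Fb(x)=\exp(-x^\gamma)$ for $x\ge0$, with $\gamma>1$. Then $h(x)=\gamma x^{\gamma-1}$ and
\[
\kappa(n)=n\exp\big\{-\big((\log n)^{1/\gamma}-a\big)^\gamma\big\}.
\]
The bound $\limsup K_n/\kappa(n)\ge1$ therefore holds under every stationary dependence if and only if $\gamma\le2$. More precisely, take $g(x)=x^s$ with $0\le s<\gamma-1$ in Theorem~\ref{test}. Some stationary sequence with this marginal satisfies a.s.
\[
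K_n\le\kappa(n)\exp\{-(\log n)^{s/\gamma}\}\quad\text{for all large }n
\]
if and only if $s<\gamma-2$.

\subsection{Exponential-like marginals}

Let $F$ have a density of the form $e^{-\lambda x+o(x)}$ as $x\to\infty$, with $\lambda>0$. Gamma laws are an example. Let $k\ge0$ be an integer.

If $k+2<e^{\lambda a}$, then $K_n>k$ infinitely often, a.s., for every strictly stationary sequence with marginal $F$. Off $\Omega_\infty$ this follows from Lemma~\ref{basic}. On $\Omega_\infty$ it follows from Lemma~\ref{kraft} with $\chi=k+2$, because $m^3(k+2)^m\Fb(ma)\to0$.

If $k+2>e^{\lambda a}$, choose $\varepsilon>0$ with $k+2>e^{\lambda(a+\varepsilon)}$. Apply Lemma~\ref{ruler} with $p_j=(k+2)^j$, $v_j=j(a+\varepsilon)$ and $v_j'=v_j+\varepsilon$, starting from a large $j$. This gives an ergodic sequence with marginal $F$ and no ties for which a.s.\ $K_n\le k$ for all large $n$.

\subsection{A sequence with oscillation factor two}\label{two}

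We show that $\Delta_0=2$ is optimal, although $\Delta_\beta\to3$ as $\beta\downarrow0$. Take the slowly varying sequence $c_n=\exp\{(\log_2n)^{2/3}\}$, and put $k_j=\lfloor\exp(j^{2/3})\rfloor$. Let $\omega$ be a Haar distributed $2$-adic integer, and let $v(i)$ be the exponent of the largest power of two dividing $i+\omega$. Define $X_i$ as the largest of the numbers
\[
\sqrt{v(i)}\qquad\text{and}\qquad\sqrt{v(t)+1/2}-a\quad\text{for those $t$ with }0<t-i\le k_{v(t)}.
\]
There are a.s.\ finitely many such $t$, because $\sum_jk_j2^{-j}<\infty$. The sequence is ergodic and unbounded. By the Borel--Cantelli lemma, a.s.\ for all large $j$, every $t\ge1$ with $v(t)=j$ satisfies $t\ge2^j/j^2$.

Let $n$ be large and let $j=\max_{1\le i\le n}v(i)$. This maximum is attained at a single index $z$, and
\[
2^j/j^2\le z\le n<z+2^j\le2^{j+1}.
\]
Thus $k_j\sim c_n$. Suppose that $t>n$, $v(t)\ge j$ and $t-k_{v(t)}\le n$. Since $k_{v(t)}\le t/2$, we have $t\le2n$. It follows that $v(t)=j+O(\log j)$ and $k_{v(t)}\sim k_j=o(2^j)$, and hence that $t=z+2^j$.

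Therefore $M_n=X_z=\sqrt j$. The claims in $(0,n]$ above $\sqrt j-a$ are the $k_j$ claims just before $z$, at most $(1+o(1))k_j$ claims just before $z+2^j$, and those with $\sqrt{v(i)}>\sqrt j-a$. The last group has $O(2^{2a\sqrt j})=o(k_j)$ members. So $1\le\Kl\le\Ku\le2$, and Theorem~\ref{osc}(i) gives $\Kl=1$ and $\Ku=2$ a.s.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aaronson, J. (1977). On the ergodic theory of non-integrable functions and infinite measure spaces. \emph{Israel J. Math.} 27, 163--173.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Borovkov, K. and Novak, S. (2010). On limiting cluster size distributions for processes of exceedances for stationary sequences. arXiv:1004.4955.
\item de Bruijn, N. G. and Erd\H os, P. (1949). Sequences of points on a circle. \emph{Indag. Math.} 11, 46--49.
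\item Chow, Y. S. and Robbins, H. (1961). On sums of independent random variables with infinite moments and ``fair'' games. \emph{Proc. Nat. Acad. Sci. USA} 47, 330--335.
\item Dembi\'nska, A. and Buraczy\'nska, A. (2019). The long-term behavior of number of near-maximum insurance claims. arXiv preprint, April 2019.
\item Hashorva, E. (2003). On the number of near-maximum insurance claim under dependence. \emph{Insurance Math. Econom.} 32, 37--49.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.
\item Li, Y. and Pakes, A. G. (2001). On the number of near-maximum insurance claims. \emph{Insurance Math. Econom.} 28, 309--323.
\item Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. \emph{Trans. Amer. Math. Soc.} 113, 369--392.
\item Pakes, A. G. (2000). The number and sum of near-maxima for thin-tailed populations. \emph{Adv. Appl. Probab.} 32, 1100--1116.
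\item Pakes, A. G. (2004). Criteria for convergence of the number of near maxima for long tails. \emph{Extremes} 7, 123--134.
\item Pakes, A. G. and Steutel, F. W. (1997). On the number of records near the maximum. \emph{Austral. J. Statist.} 39, 179--192.
\item Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.
\item Shields, P. C. (1996). \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society.
\end{list}

\end{document}
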